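\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{problem}{Problem}

\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Pred}{\textup{\textsc{Pred}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bits}{\{0,1\}}

\title{Sharp NP-hardness thresholds for learning\\ finite-state predictors from a single run}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that some $k$-state machine predicts the outputs along a single run with average loss at most $\eta$.
We ask what loss a polynomial-time learner can guarantee if it may return a finite-state predictor with $k^c$ states, for a constant $c>1$.
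For all fixed alphabets, every bounded or logarithmic loss, and every $\eta$ above the least possible loss, we determine the threshold.
A simple parsing algorithm approaches it as $k$ grows, and improving on it by any constant, while staying at or above $\eta$, is NP-hard under deterministic reductions.
For the log-loss of a probabilistic deterministic automaton on one binary string, the threshold is $\min\{1,c\eta/(c-1)\}$.
We also settle the error-free case of one binary run of a Moore machine.
There, for predictors that see past outputs, the threshold on the fraction of mistakes is $\min\{1/2,\,1/(2(c-1))\}$.
In particular, with $k^2$ states it is NP-hard to beat random guessing by a constant, whereas with $k^{2+\epsilon}$ states it is easy.
\end{abstract}

\section{Introduction}

A basic task of grammatical inference is to summarize the recorded behavior of a system by a small automaton.
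Finding the smallest automaton that fits a labeled sample is NP-hard \citep{Gold,Angluin}.
\citet{PW} proved that it remains so if $k^c$ states may be used when $k$ suffice, and \citet{CLN} obtained the optimal hardness factor $n^{1-\epsilon}$ for samples of size $n$.
The samples in these reductions contain many strings.
\citet{DYS} considered a learner that sees only one run, with an output after every input, and proved that exact minimization is NP-complete over binary alphabets.
Their reduction produces a gap smaller than two.
They asked whether one run is hard to approximate, or whether an approximation algorithm can exploit the fact that its prefixes form a path.

Information theory suggests that the path does help, provided that errors are tolerated and the hypothesis may see past outputs.
If the run is cut into pieces, a $k$-state machine carries only $\log k$ bits across each cut.
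A larger machine that tabulates the frequent pieces should therefore predict almost as well.
This observation underlies universal compression \citep{ZL} and universal prediction \citep{FMG,ZM}.
Such methods make no attempt to discover the hidden states, and one might expect a learner that does so to use its state budget much better.

Earlier lower bounds do not decide this.
\citet{AW} proved hardness of maximum likelihood from one string for hidden Markov models over an unbounded alphabet.
\citet{Kearns} proved that learning probabilistic deterministic automata is as hard as learning noisy parities.
The results closest to ours are those of \citet{SKLV} and \citet{HJW} on predicting hidden Markov sources.
They show that efficient algorithms cannot greatly outperform Markov approximation.
Their bounds hold for arbitrary predictors, but they rest on average-case assumptions and leave constant or growing factors undetermined.

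In this paper, we find the exact worst-case threshold for finite-state hypotheses.
Fix the alphabets, a bounded or logarithmic loss, a constant $c>1$, and a level $\eta$ above the least possible loss.
We define a number $\Phi_c(\eta)$ by an optimization with one entropy constraint.
If a $k$-state predictor has loss at most $\eta$ on a run, then a parsing algorithm finds a $k^c$-state predictor with loss at most $\Phi_c(\eta)+\epsilon$, for all sufficiently large $k$.
Guaranteeing any constant loss $\beta$ with $\eta\le\beta<\Phi_c(\eta)$ is NP-hard.
Thus, unless $\mathrm P=\mathrm{NP}$, no search for hidden states has a better worst-case guarantee in this range than tabulation.

We evaluate the threshold in three cases.
For an error-free binary run of a Moore machine, the setting of \citet{DYS}, the threshold on the fraction of mistakes is
\[
 \min\Bigl\{\frac12,\ \frac1{2(c-1)}\Bigr\}.
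\]
So a single run admits a nontrivial approximation in this sense exactly when $c>2$, assuming $\mathrm P\ne\mathrm{NP}$.
Since the threshold is positive for every $c$, exact consistency is NP-hard with any polynomial number of states, which answers their question.
For fitting a probabilistic deterministic automaton to one string, the optimal approximation ratio for the code length is $c/(c-1)$, up to an arbitrarily small additive rate.
For guessing the next bit of one binary string, a constant advantage over chance can be guaranteed exactly when the binary entropy of $\eta$ is below $1-1/c$, again assuming $\mathrm P\ne\mathrm{NP}$.

The difficulty in the lower bound is that no constant factor may be lost.
The small machine must spend nearly all of its memory on useful predictions, while a machine with $c$ times as many bits of memory must gain nothing.
We arrange that a graph coloring gives the small machine a very short key.
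The key tells it in advance which linear functions of the recent past will be needed.
A machine without the key would have to store nearly all of the recent past.

Several ingredients come from earlier work.
The coloring gadget is a variant of the product construction of \citet{CLN}.
Hiding a key behind an NP witness is the idea of witness encryption \citep{GGSW}, which \citet{HIR} used to prove NP-hardness results.
Our version is unconditional because the adversary is an automaton.
Reusing a key through an extractor comes from bounded-storage cryptography \citep{Maurer,Lu}, and the last step of our derandomization resembles the hitting set of \citet{HZ}.

\section{Preliminaries}

Logarithms are binary, $h$ is the binary entropy function, and $[i,j]=\{i,\dots,j\}$.
Two random variables are \emph{$\nu$-close} if their laws have total variation distance at most $\nu$.

Fix a finite input alphabet $\Sigma$ and a finite output alphabet $\Delta$ with $|\Delta|\ge2$, and let $\Gamma=\Sigma\times\Delta$.
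A \emph{run} is a nonempty string $w=(x_1,y_1)\cdots(x_n,y_n)$ over $\Gamma$.
When $|\Sigma|=1$, a run is simply a string over $\Delta$.

A \emph{loss function} is a map $\lambda\colon A\times\Delta\to[0,\infty]$, where $A$ is a set of \emph{actions}.
For the \emph{0--1 loss}, $A=\Delta$ and a wrong guess costs one.
For the \emph{log-loss}, $A$ consists of the distributions $\alpha$ on $\Delta$, and $\lambda(\alpha,y)=-\log\alpha(y)$.
Throughout, $\lambda$ is fixed and is either bounded or the log-loss.
In both cases, for every $\gamma>0$ there is a finite set $A_\gamma\subseteq A$ of actions with finite losses such that every action can be replaced by one in $A_\gamma$ at an extra cost of at most $\gamma$ on each output.
For a bounded loss, take a finite net of the loss vectors.
For the log-loss, mix slightly with the uniform distribution and round.

A \emph{predictor} is a tuple $(Q,\delta,\rho,q_0)$ with a finite state set $Q$, a transition function $\delta\colon Q\times\Gamma\to Q$, an action function $\rho\colon Q\times\Sigma\to A$, and an initial state $q_0$.
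On the run $w$ it visits the states $q_i=\delta(q_{i-1},(x_i,y_i))$, and its \emph{loss} is
\[
 \frac1n\sum_{i=1}^n\lambda\bigl(\rho(q_{i-1},x_i),y_i\bigr).
\]
Let $\opt_k(w)$ be the infimum of the loss over predictors with at most $k$ states.
With log-loss and $|\Sigma|=1$, a predictor is a probabilistic deterministic automaton.

A \emph{Mealy machine} is a predictor with $A=\Delta$ whose transitions ignore the outputs.
In a \emph{Moore machine}, moreover, the output is a function of the state just entered.
We say that $w$ is \emph{a run of} such a machine if its 0--1 loss on $w$ is zero.
A predictor that makes no mistakes on $w$ can be fed its own guesses, and can store its latest guess in its state.
Hence $w$ is then a run of a Moore machine with $|\Delta|$ times as many states.

\begin{problem}[$\Pred(c,\eta,\beta)$]
Let $c>1$ and $\eta\le\beta$ be constants.
Given a run $w$ and an integer $k$ in unary, distinguish the case $\opt_k(w)\le\eta$ from the case $\opt_{k^c}(w)>\beta$.
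\end{problem}

We now define the threshold.
By a \emph{law} we mean a joint distribution $\pi$ of finitely valued random variables $U$, $V$, and $Z=(X,Y)\in\Gamma$.
One should think of $U$ as what the learner's predictor knows before a letter arrives, and of $V$ as what the best small predictor knows in addition.
Define
\begin{align*}
 H(\pi)&=H(Z\mid U), & R_0(\pi)&=\inf_{\alpha}\ \E\,\lambda(\alpha(U,X),Y),\\
 I(\pi)&=I(V;Z\mid U), & R_1(\pi)&=\inf_{\alpha}\ \E\,\lambda(\alpha(U,V,X),Y),
\end{align*}
where $\alpha$ ranges over functions with values in $A$.
We omit $\pi$ when it is clear.
The threshold is
\begin{equation}\label{eq:phi}
 \Phi_c(\eta)=\sup\{\,R_0(\pi)\mid R_1(\pi)\le\eta\ \text{ and }\ c\,I(\pi)\le H(\pi)\,\}.
\end{equation}
A law satisfying both constraints is \emph{feasible}.

When we \emph{mix} two laws, we record in $U$ which one was chosen.
All four quantities are then affine in the mixing weight.
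Let $\eta_0=\inf_{\alpha,y}\lambda(\alpha,y)$ be the least possible loss, which is $0$ for the 0--1 loss and the log-loss.
For every $\eta>\eta_0$ there is a \emph{padding law} $\pi_\eta$ with
\[
 I(\pi_\eta)=0,\qquad H(\pi_\eta)>0,\qquad R_1(\pi_\eta)<\eta .
\]
To obtain it, let $V$ be constant, and mix a constant letter whose output has infimal loss $\eta_0$ with a small weight of a uniform letter.

\section{Tunstall's parsing}\label{sec:upper}

The algorithm uses a parsing tree in the style of \citet{Tunstall}, built from the factor counts of the run.
Its analysis adapts the argument of \citet{ZL} that a $k$-state machine gains at most $\log k$ bits per phrase.

Let $w$ be a run of length $n$, let $k$ be large, and put $m=\lfloor k^c\rfloor$ and $L=\lceil\log^2m\rceil$.
A string over $\Gamma$ is \emph{frequent} if it is empty, or if it is shorter than $L$ and occurs at $nL/m$ or more positions of $w$.
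There are at most $m/L$ frequent strings of each length, hence at most $m$ in total, and they form a prefix-closed set.

The states of the \emph{parsing predictor} are the frequent strings, and the initial state is the empty string.
On the letter $z$, it moves from $u$ to $uz$ if $uz$ is frequent, and returns to the empty string otherwise.
For each state $u$ and input $x$, it uses an action with nearly the least total loss over the positions of $w$ where $x$ is read in state $u$.
For any fixed $\gamma>0$, searching a fixed finite set of actions with fixed precision makes the average excess at most $\gamma$.
The predictor is computable in polynomial time.

\begin{lemma}\label{lem:parse}
For every run $w$ there is a law such that the parsing predictor has loss at most $R_0+\gamma$, and
\[
 R_1\le\opt_k(w),\qquad cI\le H+O(\log\log k/\log k).
\]
The hidden constant depends only on $c$ and $|\Gamma|$.
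\end{lemma}

\begin{proof}
There are finitely many transition functions on $k$ states.
Fix one, together with an initial state, for which the infimum of the loss over action functions equals $\opt_k(w)$, and call it the \emph{reference machine}.

The returns of the parsing predictor to the empty string cut $w$ into $T$ nonempty \emph{phrases}, of which only the last may be unfinished.
Each has length at most $L$, so $T\ge n/L$.
Choose a uniformly random position of $w$.
Let $Z$ be its letter, $U$ the state in which the parsing predictor reads it, and $V$ the state of the reference machine at the beginning of its phrase.
The parsing predictor has loss at most $R_0+\gamma$ by construction.
The pair $(U,V)$ determines the current state of the reference machine, so $R_1\le\opt_k(w)$.

For a phrase $\phi=z_1\cdots z_j$, let
\[
 P(\phi)=\prod_i\pi(z_i\mid z_1\cdots z_{i-1}),\qquad
 P_v(\phi)=\prod_i\pi(z_i\mid z_1\cdots z_{i-1},v),
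\]
where the factors are conditional probabilities of $Z$ given $U$ and given $(U,V)$, respectively.
Undefined conditional distributions are chosen arbitrarily.
The average $\bar P=\frac1k\sum_vP_v$ also factors into conditional probabilities given $U$.
Among all such assignments, $P$ maximizes the likelihood of the phrases.
Writing $v(\phi)$ for the value of $V$ on a phrase and summing over all $T$ phrases, we get
\[
 nH=\sum_\phi\log\frac1{P(\phi)}
 \le\sum_\phi\log\frac1{\bar P(\phi)}
 \le\sum_\phi\log\frac k{P_{v(\phi)}(\phi)}
 =n(H-I)+T\log k .
\]
Thus $I\le(T/n)\log k$.

If $n<L$, then $nL/m\le1$ for large $k$, so $w$ is a single phrase and $I=0$.
Suppose that $n\ge L$.
At most $n/L+1\le2n/L$ phrases are unfinished or have length $L$.
Call the others \emph{short}.

Let $n_u$ be the number of phrases with prefix $u$.
Then $\pi(z\mid u)=n_{uz}/n_u$, except that the denominator is $n_u-1$ when $u$ is the unfinished phrase.
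The product defining $P(\phi)$ therefore telescopes to at most $2n_\phi/T$.
A short phrase is not frequent, so $P(\phi)\le2L^2/m$.
Hence there are at most $nH/\log(m/(2L^2))$ short phrases, and
\[
 cI\le c\log k\,\Bigl(\frac2L+\frac H{\log(m/(2L^2))}\Bigr)
 =H+O\Bigl(\frac{\log\log k}{\log k}\Bigr).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
Let $c>1$, $\eta>\eta_0$, and $\beta>\Phi_c(\eta)$.
There is a deterministic polynomial-time algorithm that, given a sufficiently large $k$ and a run $w$ with $\opt_k(w)\le\eta$, returns a predictor with at most $k^c$ states and loss at most $\beta$ on $w$.
\end{theorem}

\begin{proof}
Take the law of Lemma~\ref{lem:parse}.
Mixing in $\pi_\eta$ with a weight $\tau=O(\log\log k/\log k)$ makes it feasible.
So the original law satisfies $(1-\tau)R_0\le\Phi_c(\eta)$.
For small $\gamma$ and large $k$, this gives $R_0+\gamma\le\beta$.
\end{proof}

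\section{Learning predictors below the threshold}\label{sec:lower}

This section turns any law with $H>cI>0$ into hard instances.
In the positive instances, $k$ states achieve a loss close to $R_1$.
In the negative instances, $k^c$ states cannot do much better than $R_0$.

\subsection{Tools}

We use three published results.

\begin{fact}[\citealp{Khot}]\label{fact:color}
For every $g$ there are constants $K\ge2$ and $D$ such that the following is NP-hard.
Given a graph with all degrees less than $D$, distinguish the case where it is $K$-colorable from the case where every independent set contains at most a $K^{-g}$ fraction of the vertices.
\end{fact}

Khot obtains the gap $K$ versus $K^{(\log K)/25}$ on graphs of bounded degree.
It is often quoted for the chromatic number, and his proof establishes it by bounding the independent sets.
We may assume that $D$ and the number of vertices are powers of two, and that the latter is as large as we wish.
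Indeed, apply the fact with $g+1$, take disjoint copies of the graph, and add a disjoint copy of an induced subgraph.
The last step at most doubles the independence number.

A map $\Ext\colon\bits^e\times\bits^d\to\bits^b$ is an \emph{extractor with error $\nu$} if $\Ext(W,\sigma)$ is $\nu$-close to uniform whenever the \emph{seed} $\sigma$ is uniform, $W$ is independent of $\sigma$, and no value of $W$ has probability above $2^{-2b}$.
It is \emph{strong} if the pair $(\sigma,\Ext(W,\sigma))$ is then $\nu$-close to uniform.

\begin{fact}\label{fact:ext}
There is a constant $C$ such that, whenever $C\log(e/\nu)\le b\le e/2$, the following polynomial-time computable extractors with error $\nu$ exist.
\begin{enumerate}
\item[(i)] A strong extractor with $d=O(\log^3(e/\nu))$ that is $\mathbb F_2$-linear in $W$ for each seed \citep{Trevisan,RRV}.
\item[(ii)] An extractor with $d=O(\log(e/\nu))$ \citep{GUV}.
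\end{enumerate}
\end{fact}

Strong extractors tolerate side information in the following standard sense.
Let $W$ be uniform on $\bits^e$, let $S$ be a random variable with at most $\nu2^{e-2b}$ values, and let $\sigma$ be uniform and independent of $(W,S)$.
Then
\begin{equation}\label{eq:side}
 (S,\sigma,\Ext(W,\sigma))\ \text{ is $2\nu$-close to }\ (S,\sigma,\text{an independent uniform string}).
\end{equation}
Indeed, the values of $S$ with probability below $2^{2b-e}$ have total probability at most $\nu$.
Conditioned on any other value, no value of $W$ has probability above $2^{-2b}$.

\begin{fact}[\citealp{NZ}]\label{fact:nz}
For every constant $C$ there is a map from $O(\ell)$ bits to $\ell^C$ bits, computable in time polynomial in $\ell$, with the following property.
No automaton with at most $2^{C\ell}$ states, reading the bits once, distinguishes its output on a uniform argument from a uniform string with advantage more than $\ell^{-2}$.
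\end{fact}

\subsection{The construction}

Fix $c>1$, a law $\pi$ with $H>cI>0$, and a small rational $\gamma>0$.
Until Lemma~\ref{lem:gap}, we assume that $A$ is finite and that all losses are at most a constant $\lambda_{\max}$.
Let $B=\lceil\log|\Gamma|\rceil$, and choose integers
\begin{equation}\label{eq:const}
 r\ge6\ \text{ with }\ (r-5)H>c\,(rI+B+3),\qquad t=\lceil4rB/\gamma\rceil,\qquad g=2rB .
\end{equation}
Let $G$ be an instance of Fact~\ref{fact:color} for this $g$, with vertex set $\bits^\ell$.
We call it \emph{positive} if it is $K$-colorable and \emph{negative} in the other promised case.
All asymptotic notation refers to $\ell\to\infty$, and $\ell$ is assumed to be sufficiently large.
Time $2^{O(\ell)}$ is polynomial in the size of $G$.

We first encode bit strings as blocks of $\ell$ letters.
A block encodes a \emph{predictable part} $p$ and a \emph{fresh part} $f$.
Knowing $p$ in advance will be as useful as knowing $V$.
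Call a block \emph{cheap} for a state $q$ of a predictor if the total loss on it, starting from $q$, is less than $(R_0-\gamma)\ell$.

\begin{lemma}\label{lem:code}
In time $2^{O(\ell)}$ one can compute positive integers $a,b$ with $b=I\ell+o(\ell)$ and $a+b=H\ell+o(\ell)$, and an injection $\Enc\colon\bits^b\times\bits^a\to\Gamma^\ell$, with the following properties.
\begin{enumerate}
\item[(i)] For every $p$ there are $\ell$ maps $\Sigma\to A$, one for each position, whose total loss on $\Enc(p,f)$ is at most $(R_1+\gamma)\ell$ for every $f$. This loss is zero if $R_1=0$.
\item[(ii)] For every state $q$ of every predictor, $\Enc(p,f)$ is cheap for $q$ with probability $2^{-\Omega(\ell)}$ over uniform $(p,f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Round $\pi$ to a law $\pi'$ whose probabilities are multiples of $1/\ell$, changing each by $O(1/\ell)$ and not enlarging the support.
Fix a sequence $\mathbf u$ of length $\ell$ whose empirical distribution is the $U$-marginal of $\pi'$.
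Let $\mathcal T$ be the set of $\mathbf z\in\Gamma^\ell$ such that $(\mathbf u,\mathbf z)$ has the $(U,Z)$-marginal of $\pi'$ as its empirical distribution.
For each $\mathbf v$ such that $(\mathbf u,\mathbf v)$ has the $(U,V)$-marginal, let $\mathcal T_{\mathbf v}\subseteq\mathcal T$ consist of those $\mathbf z$ for which $(\mathbf u,\mathbf v,\mathbf z)$ has empirical distribution $\pi'$.

By the usual estimates for multinomial coefficients \citep[Chapter~11]{CT}, $|\mathcal T|=2^{H\ell+o(\ell)}$, and the sets $\mathcal T_{\mathbf v}$ have a common size $2^{(H-I)\ell+o(\ell)}$.
Define $a$ and $b$ by
\[
 a=\lfloor\log|\mathcal T_{\mathbf v}|\rfloor-1,\qquad a+b=\lfloor\log|\mathcal T|\rfloor-1 .
\]
The permutations of positions that preserve $\mathbf u$ act transitively on $\mathcal T$.
So all elements of $\mathcal T$ lie in $\mathcal T_{\mathbf v}$ for equally many $\mathbf v$.
As long as at most half of $\mathcal T$ has been used, some $\mathcal T_{\mathbf v}$ is therefore at least half unused.
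For each $p$ in turn, choose such a $\mathbf v=\mathbf v(p)$, and take $2^a$ unused elements of $\mathcal T_{\mathbf v}$ as the blocks $\Enc(p,f)$.
This process finishes because $2^{a+b}\le|\mathcal T|/2$.

For (i), let $\alpha$ attain $R_1$, and use the map $x\mapsto\alpha(\mathbf u_i,\mathbf v(p)_i,x)$ at position $i$.
The average loss on the block equals the expected loss of $\alpha$ under $\pi'$.
It is $R_1+o(1)$, and it is zero if $R_1=0$.

For (ii), let $\mu$ draw the $i$-th letter from $\pi'(\cdot\mid U=\mathbf u_i)$, independently for all $i$.
The measure $\mu$ is constant on $\mathcal T$, and $\mu(\mathcal T)\ge\ell^{-O(1)}$ by the same estimates.
The image of $\Enc$ contains at least a quarter of $\mathcal T$.
So the probability in (ii) is at most $\ell^{O(1)}$ times the $\mu$-probability of a cheap block.

Given the first $i-1$ letters, the predictor applies a fixed map $\Sigma\to A$ at position $i$.
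Under $\mu$, its conditional expected losses therefore add up to at least $\ell R_0(\pi')\ge(R_0-\gamma/2)\ell$.
By Azuma's inequality, a cheap block has $\mu$-probability $2^{-\Omega(\ell)}$.
\end{proof}

Note that $a+b\le B\ell$.
Set
\[
 k=2^{rb+(B+3)\ell},\qquad m=2^{(r-5)(a+b)},\qquad e=(r-1)(a+b),\qquad \nu=\ell^{-12}.
\]
By \eqref{eq:const}, we have $k^c\le m$.
Let $\Ext\colon\bits^e\times\bits^d\to\bits^b$ be the linear extractor of Fact~\ref{fact:ext}(i) with error $\nu$, so that $d=O(\log^3\ell)$.
Since $2^{a+b}\ge1/\nu$,
\begin{equation}\label{eq:room}
 m\,2^b\le\nu\,2^{e-2b}.
\end{equation}

We next define a random string called a \emph{round}.
It consists of a preamble followed by $\ell^5$ epochs.
All random choices below are uniform and independent.
Everything other than the blocks $\Enc(p,f)$ is written in binary using two fixed letters of $\Gamma$, and these positions are called \emph{auxiliary}.
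If $|\Sigma|\ge2$, we choose the two letters to have the same output.

\paragraph{The preamble.}
Let $J$ be the largest power of two with $K^J\le2^\ell$.
Then $J\le\ell$ and $K^J>2^{\ell/2}$.
For each vertex $v$, fix a list of length $D$ consisting of $v$ and all its neighbors, with repetitions if necessary.

To form a \emph{puzzle}, choose an index $i\in[1,J]$, then vertices $v_1,\dots,v_J$, and then an entry $v'$ of the list of $v_i$.
The puzzle is the string $v_1\cdots v_J\,i\,v'$.
Its \emph{answer}, which is not written, is $0$ if $v'=v_i$ and $1$ otherwise.

The preamble consists of $d$ groups of $\ell^2$ puzzles each.
It defines a \emph{key} $\kappa\in\bits^d$, whose $j$-th bit is the parity of the answers in the $j$-th group.

\paragraph{An epoch.}
Each epoch has three parts.
\begin{enumerate}
\item Write a random string $\Xi\in\bits^e$.
Split the first $td$ bits of $\Ext(\Xi,\kappa)$ into seeds $\sigma_1,\dots,\sigma_t\in\bits^d$, which are not written.
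\item Write $r$ random pairs $(p_j,f_j)\in\bits^b\times\bits^a$, for $j\in[1-r,0]$.
\item For $j=1,\dots,t$, let $W_j\in\bits^e$ be the concatenation of the pairs with indices in $[j-r+1,j-1]$.
Choose $f_j\in\bits^a$ at random, put
\begin{equation}\label{eq:rec}
 p_j=p_{j-r}\oplus\Ext(W_j,\sigma_j),
\end{equation}
and write the block $\Enc(p_j,f_j)$.
\end{enumerate}

All rounds have the same length.
The preamble has $O(d\ell^4)\le\ell^5$ letters.
An epoch has $t\ell$ letters in blocks and at most $2rB\ell\le\gamma t\ell/2$ auxiliary letters.
Hence at most a $\gamma$ fraction of a round is auxiliary.

\subsection{Positive instances}

A coloring lets a predictor solve puzzles by remembering colors instead of vertices.
It then knows the seeds in advance, and can evaluate \eqref{eq:rec} without storing the fresh parts.

\begin{lemma}\label{lem:yes}
If $G$ is positive, then a predictor with at most $k/|\Delta|$ states has loss at most $R_1+\gamma+\gamma\lambda_{\max}$ on every concatenation of rounds.
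For the 0--1 loss with $|\Sigma|\ge2$ and $R_1=0$, its loss is zero.
\end{lemma}

\begin{proof}
We build a $K$-coloring into the transition function and describe what the state stores.
The position in the round, the key, and the current seeds take $o(\ell)$ bits.

During a puzzle, the predictor stores the vertex being read, the colors of $v_1,\dots,v_J$, and the index $i$.
This takes $2\ell+o(\ell)$ bits.
Since $v'$ is either $v_i$ or a neighbor of it, the answer is $0$ exactly when their colors agree.
So the predictor obtains $\kappa$.
By linearity, it computes the first $td$ bits of $\Ext(\Xi,\kappa)$ as a running sum while reading $\Xi$.

By linearity again, \eqref{eq:rec} expresses $p_i$ as $p_{i-r}$ plus one contribution from each of the next $r-1$ pairs.
Just before reading the pair or block with index $j$, the predictor keeps a $b$-bit register for each $i\in[j,j+r-1]\cap[1,t]$.
This register holds $p_{i-r}$ plus the contributions read so far.
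The predictor buffers the current pair or block in at most $B\ell$ bits and decodes $(p_j,f_j)$.
It then updates the registers, discards register $j$ if present, and initializes register $j+r$ to $p_j$ if $j+r\le t$.
Altogether it uses $rb+(B+2)\ell+o(\ell)$ bits, and hence at most $k/|\Delta|$ states.

At the start of block $j$, register $j$ equals $p_j$.
The predictor can therefore use the maps of Lemma~\ref{lem:code}(i).
An auxiliary position costs at most $\lambda_{\max}$.
For the 0--1 loss with $|\Sigma|\ge2$ it costs nothing, since its output is fixed.
\end{proof}

\subsection{Negative instances}

In this subsection, $G$ is negative.
We fix a predictor with at most $m$ states, and an arbitrary state from which it reads a random round.

\begin{lemma}\label{lem:key}
Let $S$ be the state after the preamble.
Then $(S,\kappa)$ is $\nu$-close to a pair in which the key is uniform and independent of the state.
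\end{lemma}

\begin{proof}
Consider one puzzle, read from any state $q$.
Partition the $2^{\ell J}$ tuples $(v_1,\dots,v_J)$ into at most $m$ classes according to the state they lead to.
Say that two tuples \emph{conflict} if they lie in the same class and are adjacent in $G$ in some coordinate.
Take a maximal family of disjoint conflicting pairs.

In each class, the unpaired tuples lie in a product of $J$ independent sets.
The fraction of all tuples that are unpaired is thus at most
\[
 mK^{-gJ}\le2^{(r-5)B\ell}\,2^{-rB\ell}\le\tfrac12 .
\]
Take a pair in the family, whose tuples have adjacent vertices $v$ and $\tilde v$ in coordinate $i$.
Each tuple is followed by the suffix $i\,v$ with conditional probability at least $1/(JD)$.
The two resulting puzzles lead to the same state and have different answers.
Canceling their contributions, over all pairs in the family, gives
\begin{equation}\label{eq:bias}
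 \sum_{q'}\Bigl|\E\bigl[(-1)^{\text{answer}}\,\mathbf 1\{\text{the puzzle leads from $q$ to $q'$}\}\bigr]\Bigr|\le1-\frac1{2JD}.
\end{equation}

For a nonempty $F\subseteq[1,d]$, define a vector indexed by states by
\[
 \psi_F(q')=\E\bigl[(-1)^{\sum_{j\in F}\kappa_j}\,\mathbf 1\{S=q'\}\bigr].
\]
Since the puzzles are independent, $\psi_F$ is obtained from a unit row vector by multiplying by one matrix for each puzzle.
For puzzles outside the groups in $F$, this matrix is stochastic.
For the others, its absolute row sums are bounded by \eqref{eq:bias}.
Hence
\[
 \|\psi_F\|_1\le\bigl(1-1/(2JD)\bigr)^{\ell^2}\le\exp(-\ell/(2D)).
\]
By Fourier inversion, the distance in the lemma is at most $\sum_F\|\psi_F\|_1\le2^d\exp(-\ell/(2D))\le\nu$.
\end{proof}

Call a round \emph{bad} for a starting state if at least one of its blocks is cheap for the state in which the predictor begins that block.

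\begin{lemma}\label{lem:round}
For every starting state, a random round is bad with probability $O(\ell^{-2})$.
\end{lemma}

\begin{proof}
First consider an \emph{ideal} epoch, in which $\sigma_1,\dots,\sigma_t$ are uniform and independent of everything before them.
For any fixed seeds, the last $r$ pairs are jointly uniform at every step.
This holds initially.
It is preserved because $p_{j-r}$ is uniform given $W_j$, so that $p_j$ is too, and $f_j$ is fresh.
In particular, $W_j$ is uniform.

Let $S_j$ be the state before block $j$.
The seed $\sigma_j$ has not yet been used, so it is independent of $(W_j,S_j,p_{j-r})$.
By \eqref{eq:room}, we may apply \eqref{eq:side} with side information $(S_j,p_{j-r})$.
It follows that $(S_j,p_j,f_j)$ is $2\nu$-close to a triple in which $(p_j,f_j)$ is uniform and independent of $S_j$.
By Lemma~\ref{lem:code}(ii), block $j$ is cheap with probability at most $3\nu$.
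An ideal epoch thus contains a cheap block with probability at most $3t\nu$.

Now consider a real epoch, and suppose that at its beginning the key is uniform and independent of the state.
Let $S'$ be the state after $\Xi$.
The key is independent of $(\Xi,S')$.
By \eqref{eq:side}, the tuple $(S',\kappa,\sigma_1,\dots,\sigma_t)$ is $2\nu$-close to its counterpart in an ideal epoch.
The remainder of the epoch uses only $S'$, the seeds, and fresh random bits.
Therefore the whole epoch, jointly with the key, is $2\nu$-close to an ideal one as far as the final state and the occurrence of cheap blocks are concerned.
After an ideal epoch, the key is still uniform and independent of the state.

By Lemma~\ref{lem:key} and induction, the state and the key before epoch $i$ are $(2i-1)\nu$-close to an independent pair with a uniform key.
Epoch $i$ consequently contains a cheap block with probability at most $(2i+1+3t)\nu$.
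Summing over $i\le\ell^5$ gives $O(\ell^{10}\nu)=O(\ell^{-2})$.
\end{proof}

\subsection{Concatenating the rounds}

It remains to assemble one run deterministically.
We cannot force the predictor to return to a fixed state between rounds.
Instead, we form batches of rounds such that most batches work from every state.

\begin{lemma}\label{lem:concat}
In time $2^{O(\ell)}$ one can compute a concatenation $w$ of rounds with the following property.
If $G$ is negative and a predictor with at most $m$ states reads $w$, then at most a $3\gamma$ fraction of the rounds are bad for the states in which they are begun.
\end{lemma}

\begin{proof}
A round is generated from at most $\ell^7$ random bits, read once, using $O(\ell)$ bits of memory.
In a puzzle, the index $i$ is drawn first, so only $v_i$ has to be retained.
In an epoch, it suffices to retain the key, $\Xi$, the seeds, and the last $r$ pairs.
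Simulating a predictor and testing each block for cheapness takes $O(\ell)$ further bits.

By Fact~\ref{fact:nz} and Lemma~\ref{lem:round}, we can therefore compute rounds $\omega(z)$, indexed by $z\in\bits^s$ with $s=\Theta(\ell)$, with the following property.
If $G$ is negative, then for every predictor with at most $m$ states and every state $q$, at most a $1/\ell$ fraction of these rounds are bad for $q$.

Let $\Ext'\colon\bits^{e'}\times\bits^{d'}\to\bits^s$ be the extractor of Fact~\ref{fact:ext}(ii) with error $1/\ell$, where $e'=2s+\lceil\log(m/\gamma)\rceil$ and $d'=O(\log\ell)$.
Put
\[
 M=\Bigl\lceil\frac{2\log(m/\gamma)}{\gamma\log\ell}\Bigr\rceil .
\]
For $\xi\in\bits^{e'}$ and $\zeta_1,\dots,\zeta_M\in\bits^{d'}$, define the \emph{batch}
\[
 \omega(\Ext'(\xi,\zeta_1))\cdots\omega(\Ext'(\xi,\zeta_M)).
\]
Let $w$ be the concatenation of all batches, in any order.
Since $e'+Md'=O(\ell)$, it is computable in time $2^{O(\ell)}$.

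Suppose that $G$ is negative, and fix a predictor with at most $m$ states.
Call $\xi$ \emph{misleading} for $q$ if $\omega(\Ext'(\xi,\zeta))$ is bad for $q$ for more than a $2/\ell$ fraction of the seeds $\zeta$.
Fewer than $2^{2s}$ strings are misleading for $q$, since otherwise the uniform distribution on them would contradict the extractor property.
So at most a $\gamma$ fraction of all $\xi$ are misleading for some state.

Fix any other $\xi$ and any starting state, and choose $\zeta_1,\dots,\zeta_M$ at random.
Given the preceding rounds of the batch, each round is bad with probability at most $2/\ell$.
The probability of at least $\gamma M$ bad rounds is therefore at most
\[
 2^M(2/\ell)^{\gamma M}\le\ell^{-\gamma M/2}\le\gamma/m .
\]
Take a union bound over the starting states.
All but a $2\gamma$ fraction of the batches have fewer than $\gamma M$ bad rounds, whichever state they are read from.
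\end{proof}

We now return to an arbitrary bounded or logarithmic loss.

\begin{lemma}\label{lem:gap}
Let $c>1$ and $\epsilon>0$, and fix a law with $H>cI>0$.
There is a deterministic polynomial-time map from an NP-hard promise problem to pairs $(w,k)$, with $k$ in unary and as large as desired, such that
\[
 \opt_k(w)\le R_1+\epsilon\ \text{ on positive instances},\qquad
 \opt_{k^c}(w)\ge R_0-\epsilon\ \text{ on negative instances}.
\]
For the 0--1 loss with $|\Sigma|\ge2$ and $R_1=0$, positive instances are mapped to runs of Moore machines with at most $k$ states.
\end{lemma}

\begin{proof}
Restricting the actions to $A_{\epsilon/2}$ increases $R_0$, $R_1$, and every optimum by amounts between $0$ and $\epsilon/2$.
So it suffices to prove the bounds with $\epsilon/2$ for finitely many actions with finite losses.
For the 0--1 loss no restriction is needed.

Use the run of Lemma~\ref{lem:concat}.
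Lemma~\ref{lem:yes} handles positive instances, including the claim about Moore machines.
On a negative instance, every block of a round that is not bad costs at least $(R_0-\gamma)\ell$.
Since losses are nonnegative and $k^c\le m$,
\[
 \opt_{k^c}(w)\ge(1-3\gamma)(1-\gamma)(R_0-\gamma).
\]
Choose $\gamma$ sufficiently small.
\end{proof}

\begin{theorem}\label{thm:lower}
For all fixed alphabets, every bounded or logarithmic loss, and all constants $c>1$ and $\eta_0<\eta\le\beta<\Phi_c(\eta)$, the problem $\Pred(c,\eta,\beta)$ is NP-hard under deterministic many-one reductions.
\end{theorem}

\begin{proof}
Take a feasible law with $R_0>\beta$ and mix in a small positive weight of $\pi_\eta$.
The resulting law satisfies $R_0>\beta$, $R_1<\eta$, and $H>cI$.
If $I$ were zero, then $V$ would be independent of $Z$ given $U$, and we would have $R_1=R_0$.
So $I>0$, and Lemma~\ref{lem:gap} applies with a sufficiently small $\epsilon$.
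\end{proof}

\section{Learning Moore machines and probabilistic automata from a single string}

We begin with error-free runs.
Here $\eta=\eta_0=0$, so we use Lemmas~\ref{lem:parse} and~\ref{lem:gap} directly.

\begin{theorem}\label{thm:moore}
Let $\Sigma=\Delta=\bits$, use the 0--1 loss, fix $c>1$, and put
\[
 \beta_c=\min\Bigl\{\frac12,\ \frac1{2(c-1)}\Bigr\}.
\]
\begin{enumerate}
\item[(i)] Let $\beta>\beta_c$. Given a sufficiently large $k$ and a run of a $k$-state Moore or Mealy machine, one can compute in polynomial time a predictor with at most $k^c$ states and loss at most $\beta$.
\item[(ii)] Let $0\le\beta<\beta_c$. It is NP-hard to distinguish runs of Moore machines with at most $k$ states from runs on which every predictor with at most $k^c$ states has loss greater than $\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The law of Lemma~\ref{lem:parse} has $R_1=0$, so $Y$ is a function of $(U,V,X)$.
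Thus $H-I=H(X\mid U,V)\le1$.
Together with $cI\le H+o(1)$, this gives $(c-1)I\le1+o(1)$ as $k\to\infty$.
Moreover,
\[
 H(Y\mid U,X)=H-H(X\mid U)\le H-H(X\mid U,V)=I .
\]
Since $\min\{p,1-p\}\le h(p)/2$, we obtain $R_0\le\frac12H(Y\mid U,X)\le\beta_c+o(1)$.

(ii) Choose $\theta$ with $2\beta<\theta<2\beta_c$.
Let $X$, $V$, and $U$ be independent bits, where $X$ and $V$ are uniform and $\Pr[U=1]=\theta$.
Let $Y=UV$.
Then $H=1+\theta$, $I=\theta$, $R_0=\theta/2$, and $R_1=0$.
As $\theta<1/(c-1)$, we have $H>cI>0$, and Lemma~\ref{lem:gap} applies.
\end{proof}

For example, the threshold is one mistake in four with $k^3$ states, and one in twenty with $k^{11}$ states.

A machine consistent with a run is a predictor with loss zero.
Also, a binary Moore machine is a DFA whose outputs label the prefixes of the input.
The empty prefix can be labeled negative, because the output of the initial state in our Moore machine is arbitrary.
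Taking $\beta=0$ in part (ii) therefore answers the question of \citet{DYS}.

\begin{corollary}
Unless $\mathrm P=\mathrm{NP}$, there is no constant $c$ for which a polynomial-time algorithm, given one binary run, always finds a consistent Moore machine with at most $m_*^c$ states, where $m_*$ is the minimum.
The same holds for Mealy machines, and for DFAs consistent with all labeled prefixes of one binary string.
\end{corollary}

We turn to strings without inputs.
Under the log-loss, $n\cdot\opt_k(w)$ is the negative log-likelihood, or ideal code length, of $w$ under the best probabilistic deterministic automaton with $k$ states.

\begin{theorem}\label{thm:log}
For $|\Sigma|=1$, the log-loss, $c>1$, and $\eta>0$,
\[
 \Phi_c(\eta)=\min\Bigl\{\log|\Delta|,\ \frac c{c-1}\,\eta\Bigr\}.
\]
For every $\epsilon>0$ and all sufficiently large $k$, the parsing predictor has loss at most $\frac c{c-1}\opt_k(w)+\epsilon$ on every string $w$.
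Unless $\mathrm P=\mathrm{NP}$, no smaller constant can replace $\frac c{c-1}$ in such a guarantee for polynomial-time algorithms returning at most $k^c$ states.
\end{theorem}

\begin{proof}
Here $R_0=H$ and $R_1=H-I$.
The constraint $cI\le H$ reads $R_0\le\frac c{c-1}R_1$.
This gives the upper bound on $\Phi_c$ and, by Lemma~\ref{lem:parse}, the guarantee for the parsing predictor.

Conversely, let $U$ be constant and let $Y$ have entropy equal to the stated minimum.
Let $V$ equal $Y$ with probability $1/c$ and an erasure symbol otherwise, the choice being independent of $Y$.
Then $I=H/c$ and $R_1=(1-1/c)H\le\eta$, so this law is feasible.
The last claim follows from Theorem~\ref{thm:lower} with $\eta=(1-1/c)\log|\Delta|$ and $\beta$ close to $\log|\Delta|$.
\end{proof}

For instance, it is NP-hard to tell whether a $k$-state automaton codes a binary string in $n/2$ bits, or whether every $k^2$-state automaton needs more than $0.99n$ bits.

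Our last case is next-bit prediction in the model of \citet{FMG}.

\begin{theorem}
For $|\Sigma|=1$, $\Delta=\bits$, the 0--1 loss, $c>1$, and $0<\eta<1/2$, the following hold.
\begin{enumerate}
\item[(i)] If $h(\eta)<1-1/c$, then there is a constant $\beta<1/2$ such that the parsing predictor has loss at most $\beta$ whenever $\opt_k(w)\le\eta$ and $k$ is sufficiently large.
\item[(ii)] If $h(\eta)\ge1-1/c$, then $\Pred(c,\eta,\beta)$ is NP-hard for every $\beta$ with $\eta\le\beta<1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
For a feasible law, Fano's inequality gives $H-I\le h(\eta)$.
Hence
\[
 R_0\le\frac H2\le\frac{c\,h(\eta)}{2(c-1)} .
\]
In case (i) this bound is below $1/2$, and Theorem~\ref{thm:upper} applies.
In case (ii), let $U$ be constant, let $Y$ be uniform, and obtain $V$ by flipping $Y$ with probability $\eta$.
Then $H=1$, $I=1-h(\eta)\le1/c$, $R_1=\eta$, and $R_0=1/2$, so Theorem~\ref{thm:lower} applies.
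\end{proof}

\section{Conclusion and future work}

We have determined how well a polynomially larger finite-state predictor can be fitted to a single run in polynomial time, assuming $\mathrm P\ne\mathrm{NP}$.
The path structure of a run does allow an approximation, because a small machine carries little information across any cut.
Our reduction shows that, in the worst case, this is all the help it gives.

Two questions seem the most natural to pursue.
First, our reduction produces runs whose length is a large polynomial in $k^c$, and we do not know whether the same thresholds hold under deterministic reductions for runs of length $k^{c+o(1)}$.
Second, the lower bound uses that the hypothesis is in one state at a time.
It does not cover hidden Markov models or weighted automata, whose predictions depend on a vector of weights.
Their worst-case thresholds may differ from \eqref{eq:phi}.

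\end{document}
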